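\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sy}{\mathbb{S}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\VV}{\mathbb{V}}
\newcommand{\cl}{\mathsf{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\diag}{diag}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{defn}{Definition}
\newtheorem{lemma}{Lemma}

\title{A Short Proof of Degeneracy in Clique Decomposition\\ for Semidefinite Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sparse Semidefinite Program (SDP) can be converted into one with a small matrix variable for each maximal clique of a chordal graph. Raghunathan and Knyazev showed that the converted SDP is primal degenerate when the rank of the solution is less than the size of an overlap of adjacent cliques. We prove this in a few lines, directly from the definition, using one linear dependence among the columns of the solution. We also determine exactly when conversion preserves nondegeneracy. Finally, an example shows that the companion result on non-unique multipliers needs a stronger hypothesis, which we supply.
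\end{abstract}

\section{Introduction}

A semidefinite program (SDP) minimizes a linear function of a positive semidefinite matrix subject to linear equations. When the data are sparse, most entries of the matrix appear only in the semidefinite constraint. The conversion approach of Fukuda et al~\cite{FKMN} eliminates many of these entries by means of the completion theorem of Grone et al~\cite{GJSW}. It replaces the matrix by several principal submatrices, which must agree where they overlap. Nakata et al~\cite{NFFKM} implemented the approach.

Raghunathan and Knyazev~\cite{RK} found that conversion makes low-rank solutions primal degenerate in the sense of Alizadeh et al~\cite{AHO}. Kungurtsev and Mare\v{c}ek~\cite{KM} quote this result to motivate further pre-processing. Qi~\cite{Qi} studied nondegeneracy for the related problem of matrix completion on chordal graphs. More recently, Sekiguchi and Tanigawa~\cite[Proposition~2.3]{ST} used null vectors supported on a clique to exhibit degenerate completions, without assuming positivity. We know of no proof of the theorem of~\cite{RK} other than the original one.

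\subsection{Our Contribution}

We give a simpler proof of the main theorem of~\cite{RK}, their Theorem~1. The original proof has four steps:
\begin{enumerate}
\item[(a)] bound the ranks of principal submatrices, to obtain a null vector of the overlap block;
\item[(b)] use semidefiniteness and a Rayleigh quotient to extend it to null vectors of two clique matrices;
\item[(c)] describe the orthogonal complements of the tangent space and of the null space of the constraints;
\item[(d)] expand two rank-one matrices in the constraint matrices, to obtain a common element of these complements.
\end{enumerate}
The idea of a null vector supported on the overlap is due to~\cite{RK}, and we keep it. We make two changes. First, we take a dependence among \emph{full columns} of the solution. This is a null vector of the whole matrix from the start, so it replaces (a) and (b), and semidefiniteness plays no part. Second, we check one scalar equation on the two spaces themselves, which removes (c) and (d). The resulting proof uses no auxiliary lemma and computes no coefficients. We then add a converse and a correction to~\cite[Theorem~2]{RK}. The main proof depends on neither.

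\S\ref{sec:sdp} and \S\ref{sec:conv} recall the SDP and its conversion. \S\ref{sec:degen} contains the results, with the main proof in \S\ref{sec:main}. An example is worked out in \S\ref{sec:example}, and \S\ref{sec:concl} concludes.

\subsection{Notation}

Let $\mathsf{N}=\{1,\ldots,n\}$. For $\cl\subseteq\mathsf{N}$, $\Sy^{\cl}$ is the space of real symmetric matrices with rows and columns indexed by the elements of $\cl$, and $\Sy^n=\Sy^{\mathsf{N}}$. Subvectors and submatrices are written $v_{\cl}$ and $X_{\cl\cl'}$, and $X[\cl]=X_{\cl\cl}$. We write $A\bullet B$ for the trace inner product, and $A\succeq B$ when $A-B$ is positive semidefinite. The $e_i$ are the coordinate vectors and $\one$ is the vector of ones. Numbered statements of~\cite{RK} refer to the arXiv version.

\subsection{Background on Graph Theory}

A graph is \emph{chordal} if it has no induced cycle of length four or more. The maximal cliques $\cl_1,\ldots,\cl_\ell$ of such a graph are the nodes of a \emph{clique tree}, a tree in which the cliques containing any given vertex form a subtree~\cite{BP}. We give each tree edge one orientation $(s,t)$, denote the set of these pairs by $\cE$, and call $\cl_{st}=\cl_s\cap\cl_t$ an \emph{overlap}.

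\section{Maximal Clique Decomposition in SDP}\label{sec:sdp}

Given $A_0,\ldots,A_m\in\Sy^n$ and $b\in\R^m$, the original problem is
\begin{equation}\label{sdp}
\min_{X\in\Sy^n}\ A_0\bullet X\quad\text{s.t.}\quad
A_p\bullet X=b_p\ \ (p=1,\ldots,m),\quad X\succeq0.
\end{equation}
Fix a chordal graph on $\mathsf{N}$ in which distinct $i,j$ are adjacent whenever some $A_p$ has a nonzero $(i,j)$ entry. Fix also a clique tree of this graph. The decomposition rests on the following classical result.

\begin{lemma}[{\cite[Theorem~7]{GJSW}}]\label{lem:grone}
A symmetric matrix specified on the diagonal and on the edges of a chordal graph has a positive semidefinite completion if and only if its submatrix on each maximal clique is positive semidefinite.
\end{lemma}

\section{Conversion Approach}\label{sec:conv}

Let $\VV=\Sy^{\cl_1}\times\cdots\times\Sy^{\cl_\ell}$ and $\pi(X)=(X[\cl_1],\ldots,X[\cl_\ell])\in\VV$. Assign each nonzero entry of $A_p$ to the first clique containing both of its indices. This gives matrices $A_{k,p}\in\Sy^{\cl_k}$ with
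\begin{equation}\label{split}
\sum_{k=1}^{\ell}A_{k,p}\bullet X[\cl_k]=A_p\bullet X\qquad\forall\,X\in\Sy^n.
\end{equation}
The \emph{conversion SDP} is
\begin{equation}\label{conv}
\begin{aligned}
\min_{(X_1,\ldots,X_\ell)\in\VV}\ &\textstyle\sum_k A_{k,0}\bullet X_k\\
\text{s.t.}\ &\textstyle\sum_k A_{k,p}\bullet X_k=b_p &&\forall\,p=1,\ldots,m\\
&X_s[\cl_{st}]=X_t[\cl_{st}] &&\forall\,(s,t)\in\cE\\
&X_k\succeq0 &&\forall\,k=1,\ldots,\ell.
\end{aligned}
\end{equation}
By the subtree property, the tuples satisfying the overlap equations are exactly those of the form $\pi(X)$. By Lemma~\ref{lem:grone} and~\eqref{split}, $\pi$ therefore maps the feasible set of~\eqref{sdp} onto that of~\eqref{conv} and preserves the objective. So a solution $X^*$ of~\eqref{sdp} gives the solution $\pi(X^*)$ of~\eqref{conv}. We make no other use of Lemma~\ref{lem:grone}.

\subsection{Intuition for Primal Degeneracy}

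Nondegeneracy is a transversality condition~\cite{AHO,Sha}, and transversal intersections survive small perturbations. At a nondegenerate point we could thus change one overlap equation to
\[
X_s[\cl_{st}]=X_t[\cl_{st}]+\varepsilon I,
\]
with $\varepsilon>0$ small, and still satisfy it with semidefinite matrices of the same ranks. The right side is positive definite, which forces $\rank(X_s)\geq|\cl_{st}|$. At lower ranks, then, the identity matrix should be a direction that cannot be reached. This is only motivation: the proof below checks that direction directly.

\section{Primal Degeneracy \& Dual Non-uniqueness}\label{sec:degen}

We state the definitions in \S\ref{sec:defs} and prove the main theorem in \S\ref{sec:main}. The converse is in \S\ref{sec:converse}, and multipliers are treated in \S\ref{sec:dual}.

\subsection{Primal Nondegeneracy in SDPs}\label{sec:defs}

Let $X=Q\diag(\lambda_1,\ldots,\lambda_r,0,\ldots,0)Q^T$ have rank $r$, with $Q$ orthogonal. The tangent space at $X$ to the symmetric matrices of rank $r$ is
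\begin{equation}\label{tangent}
\TT_X=\left\{Q\begin{bmatrix}U&V\\V^T&0\end{bmatrix}Q^T\right\}
=\{\,Y=Y^T \mid v^TYv=0\text{ whenever }Xv=0\,\},
\end{equation}
where $U\in\Sy^r$ and $V$ are arbitrary. The first description is the definition in~\cite{AHO,RK}. The second restates it, since the lower right block of $Q^TYQ$ is the matrix of the quadratic form of $Y$ on $\ker X$.

Let $\NN_A=\{Y\in\Sy^n\mid A_p\bullet Y=0,\ p=1,\ldots,m\}$. For a feasible point $(X_1,\ldots,X_\ell)$ of~\eqref{conv}, let $\TT=\TT_{X_1}\times\cdots\times\TT_{X_\ell}$ and
\[
\NN=\left\{(Y_1,\ldots,Y_\ell)\in\VV\ \middle|\
\begin{aligned}
&\textstyle\sum_k A_{k,p}\bullet Y_k=0&&\forall\,p=1,\ldots,m\\
&Y_s[\cl_{st}]=Y_t[\cl_{st}]&&\forall\,(s,t)\in\cE
\end{aligned}\right\}.
\]

\begin{defn}[\cite{AHO,RK}]
A feasible point $X$ of~\eqref{sdp} is \emph{primal nondegenerate} if $\TT_X+\NN_A=\Sy^n$. A feasible point of~\eqref{conv} is \emph{primal nondegenerate} if $\TT+\NN=\VV$. All other feasible points are \emph{primal degenerate}.
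\end{defn}

\subsection{Primal Degeneracy of Conversion SDP}\label{sec:main}

\begin{assumption}\label{ass}
$X^*$ solves~\eqref{sdp}, and $(s,t)\in\cE$ is an edge with $\rank(X^*)<|\cl_{st}|$.
\end{assumption}

\begin{theorem}[{\cite[Theorem~1]{RK}}]\label{thm:main}
Under Assumption~\ref{ass}, the solution $\pi(X^*)$ of~\eqref{conv} is primal degenerate.
\end{theorem}

\begin{proof}
The columns of $X^*$ indexed by $\cl_{st}$ outnumber its rank, so $X^*v=0$ for some $v\neq0$ that vanishes outside $\cl_{st}$. For $k=s,t$, the subvector $v_k=v_{\cl_k}$ contains all nonzero entries of $v$, so $X^*[\cl_k]\,v_k=(X^*v)_{\cl_k}=0$. Consider the linear equation
\begin{equation}\label{key}
v_s^TY_sv_s=v_t^TY_tv_t
\end{equation}
in $(Y_1,\ldots,Y_\ell)\in\VV$. It holds on $\TT$, where both sides are zero by~\eqref{tangent}. It holds on $\NN$, where $Y_s$ and $Y_t$ agree on $\cl_{st}$. It fails when $Y_s=I$ and $Y_t=0$. Hence $\TT+\NN\neq\VV$.
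\end{proof}

The proof does not use optimality. It shows that $\pi(X)$ is primal degenerate for every feasible $X$ whose columns indexed by some overlap are linearly dependent.

\subsection{A Converse}\label{sec:converse}

Raghunathan and Knyazev~\cite[\S3.1]{RK} point to singular overlap blocks as the source of the degeneracy. We show that conversion introduces no other. An empty block counts as nonsingular.

\begin{theorem}\label{thm:converse}
Let $X$ be primal nondegenerate for~\eqref{sdp}. Then $\pi(X)$ is primal nondegenerate for~\eqref{conv} if and only if $X[\cl_{st}]$ is nonsingular for every $(s,t)\in\cE$.
\end{theorem}

\begin{proof}
Extend a null vector of a principal submatrix of $X$ by zeros to $v\in\R^n$. Then $v^TXv=0$, and $X\succeq0$ gives $Xv=0$. This has two consequences. By~\eqref{tangent}, $\pi(\TT_X)\subseteq\TT$. Also, a singular overlap block gives dependent columns, so ``only if'' follows from \S\ref{sec:main}.

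Now suppose that all overlap blocks are nonsingular, and let $Z\in\VV$. We construct $Y\in\TT$ such that $Z-Y$ satisfies the overlap equations. Root the clique tree, set the component of $Y$ at the root to zero, and work downwards. If $t$ has parent $s$ and $\cl=\cl_s\cap\cl_t$, put
\[
P=X_{\cl_t\cl}\,X[\cl]^{-1},\qquad
Y_t=P\bigl(Z_t[\cl]-Z_s[\cl]+Y_s[\cl]\bigr)P^T,
\]
with $Y_t=0$ if $\cl$ is empty. Since $P^T$ annihilates $\ker X[\cl_t]$, we have $Y_t\in\TT_{X[\cl_t]}$. Since the rows of $P$ indexed by $\cl$ form the identity, $(Z_t-Y_t)[\cl]=(Z_s-Y_s)[\cl]$.

Thus $Z-Y\in\pi(\Sy^n)=\pi(\TT_X)+\pi(\NN_A)$. Here $\pi(\TT_X)\subseteq\TT$, and $\pi(\NN_A)\subseteq\NN$ by~\eqref{split}. Hence $Z\in\TT+\NN$.
\end{proof}

\subsection{Dual Non-uniqueness in Conversion SDP}\label{sec:dual}

Optimal multipliers for~\eqref{conv} at $\pi(X^*)$ consist of one scalar $\zeta_p$ for each of the first $m$ constraints, a matrix $\Xi_{st}\in\Sy^{\cl_{st}}$ for each overlap equation, and matrices $S_k\in\Sy^{\cl_k}$, such that for all $k$
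\begin{equation}\label{kkt}
\begin{gathered}
S_k=A_{k,0}+\sum_{p=1}^m\zeta_pA_{k,p}
+\sum_{j:(k,j)\in\cE}\Xi_{kj}-\sum_{j:(j,k)\in\cE}\Xi_{jk},\\
S_k\succeq0,\qquad X^*[\cl_k]\,S_k=0.
\end{gathered}
\end{equation}
In these sums each $\Xi$ is extended by zeros.

Let $v,v_s,v_t$ be as in the proof of Theorem~\ref{thm:main}. Theorem~2 of~\cite{RK} asserts that the multipliers are not unique if $v_s^TS_sv_s>0$ or $v_t^TS_tv_t>0$. Its proof takes $v_s$ to be an eigenvector of $S_s$. This need not hold, and \S\ref{sec:example} gives a counterexample to the statement. The perturbation used in~\cite{RK} does work under a range condition.

\begin{theorem}\label{thm:dual}
Let Assumption~\ref{ass} hold. If some solution of~\eqref{kkt} has $v_s\in\range(S_s)$ or $v_t\in\range(S_t)$, then~\eqref{kkt} has infinitely many solutions.
\end{theorem}

\begin{proof}
Suppose $v_s=S_sw$. Then $\gamma=w^TS_sw>0$, and the Cauchy--Schwarz inequality gives $v_sv_s^T\preceq\gamma S_s$. For $0\leq\delta\leq1/\gamma$, subtract $\delta\,v_{\cl_{st}}v_{\cl_{st}}^T$ from $\Xi_{st}$. This changes $S_s$ to $S_s-\delta v_sv_s^T$ and $S_t$ to $S_t+\delta v_tv_t^T$. Both remain positive semidefinite, and complementarity persists because $X^*[\cl_k]v_k=0$ for $k=s,t$. If $v_t\in\range(S_t)$, argue in the same way with the opposite sign.
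\end{proof}

The range condition holds if $v_s$ is an eigenvector of $S_s$ with positive eigenvalue. It also holds under strict complementarity in clique $s$, that is, when $\range(S_s)=\ker X^*[\cl_s]$.

\section{An Example}\label{sec:example}

Let $n=m=4$, $a=(1,1,-2,0)^T$, $c=(0,1,-2,1)^T$, and
\[
A_0=aa^T+cc^T=
\begin{bmatrix}1&1&-2&0\\1&2&-4&1\\-2&-4&8&-2\\0&1&-2&1\end{bmatrix},
\qquad A_p=e_pe_p^T,\quad b_p=1\quad(p=1,\ldots,4).
\]
The sparsity graph is chordal, with maximal cliques $\cl_1=\{1,2,3\}$ and $\cl_2=\{2,3,4\}$. Since $A_0\succeq0$ and $A_0\one=0$, the matrix $X^*=\one\one^T$ is optimal.

\subsection{Primal Degeneracy}

Let $Z\in\Sy^4$ have diagonal $d$. Then $Y=\frac12(d\one^T+\one d^T)$ lies in $\TT_{X^*}$ by~\eqref{tangent}, and $Z-Y\in\NN_A$. So $X^*$ is primal nondegenerate. However, $\rank(X^*)=1<2=|\cl_{12}|$, so $\pi(X^*)$ is primal degenerate. The vector in the proof of Theorem~\ref{thm:main} is $v=e_2-e_3$, up to scale.

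\subsection{Unique Multipliers}

Take any solution of~\eqref{kkt} and extend $S_1,S_2$ by zeros to order four. Adding the equations for $k=1,2$ gives $S_1+S_2=A_0+\diag(\zeta)$. Complementarity gives $S_1\one=S_2\one=0$, so $\zeta=0$. Hence $0\preceq S_k\preceq A_0$, and $\range(S_k)$ lies in the span of $a$ and $c$.

The fourth row of $S_1$ is zero, so $S_1$ is a multiple of $aa^T$. The first row of $S_2$ is zero, so $S_2$ is a multiple of $cc^T$. The $(1,1)$ and $(4,4)$ entries of $A_0$ fix these multiples, and~\eqref{kkt} then fixes $\Xi_{12}$:
\[
\zeta=0,\qquad S_1=aa^T,\qquad S_2=cc^T,\qquad
\Xi_{12}=\begin{bmatrix}-1&2\\2&-4\end{bmatrix}.
\]
These values do satisfy~\eqref{kkt}. The multipliers are therefore unique, although Assumption~\ref{ass} holds and $v^TS_1v=v^TS_2v=9>0$.

\section{Conclusions \& Future Work}\label{sec:concl}

The degeneracy theorem of Raghunathan and Knyazev follows from one dependence among columns and the single equation~\eqref{key}. A nondegenerate point stays nondegenerate under conversion exactly when its overlap blocks are nonsingular. Degeneracy produces infinitely many multipliers under the range condition of Theorem~\ref{thm:dual}, but not in general. We have not studied the conditioning of interior point methods on problems, like our example, that are degenerate and yet have unique multipliers.

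\end{document}
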